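# Lower Bounds and Algorithms for Minimizing Sets of Independence Statements

Claude

*Autonomous unpublished manuscript*

This paper studies the problem of replacing a set $\Sigma$ of statements "$X$ is independent of $Y$," over $n$ variables, by an equivalent set with as few statements as possible. Deleting redundant statements comes within a factor $n-1$ of the minimum. We show that little more can be expected. For every $\varepsilon>0$, it is NP-hard to come within a factor $n^{1-\varepsilon}$. Under the Exponential Time Hypothesis (ETH), there is a constant $c$ such that no polynomial algorithm achieves the factor $n/(\log n\,(\log\log n)^c)$. Conversely, for large $n$, the factor $\varepsilon n$ is achievable in polynomial time, and the factor $n^{1-a}$ in time $(n|\Sigma|)^{O(n^a\log n)}$, for every fixed $\varepsilon>0$ and $0<a<1$. Under ETH, the last exponent is optimal up to a power of $\log n$.

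## 1. INTRODUCTION

Suppose that a long list of independencies has been collected about a set of random variables. The time needed to answer a query grows with the list, so one would like to replace it by a short list with the same consequences. The new list need not be part of the old one, since a single new statement may summarize many old ones. We ask how well this compression can be done efficiently.

A *statement* $(X,Y)$ asserts that two disjoint sets of variables are probabilistically independent. Writing $XY$ for $X\cup Y$, the following rules are valid:

$$
\begin{array}{lll}
\text{Trivial independence} & (X,\varnothing) & (1.a)\\
\text{Symmetry} & (X,Y)\to(Y,X) & (1.b)\\
\text{Decomposition} & (X,YZ)\to(X,Y) & (1.c)\\
\text{Mixing} & (X,Y)\ \&\ (XY,Z)\to(X,YZ) & (1.d)
\end{array}
$$

Geiger, Paz, and Pearl (1991) proved that the closure $\mathbf{cl}(\Sigma)$ of a set $\Sigma$ under these rules consists of exactly the statements true in all distributions satisfying $\Sigma$. They also gave a polynomial algorithm for membership in the closure. In Remark 3b of their Section 3, they proposed extending it to a polynomial procedure that minimizes $\Sigma$ without changing its closure.

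Call $\Gamma$ a *basis* of $\Sigma$ if $\mathbf{cl}(\Gamma)=\mathbf{cl}(\Sigma)$, and let $\operatorname{opt}(\Sigma)$ be the least number of statements in a basis. An algorithm *achieves the factor* $\rho(n)$ if, for all sufficiently large $n$ and all $\Sigma$ over $n$ variables, it returns a basis with at most $\rho(n)\operatorname{opt}(\Sigma)$ members. Deleting redundant statements achieves the factor $n-1$ (Section 2).

Our main result, proved in Section 3, is that this trivial guarantee is almost the best possible. Unless P = NP, no polynomial algorithm achieves $n^{1-\varepsilon}$. Under ETH, none achieves $n/(\log n\,(\log\log n)^c)$, for a suitable constant $c$. In Section 4 we achieve $\varepsilon n$ in polynomial time for every fixed $\varepsilon>0$. Under ETH, therefore, the best polynomial-time guarantee is determined to within a factor $(\log n)^{1+o(1)}$, and the same two sections nearly determine the time needed for each factor $n^{1-a}$. Section 5 treats variants, including the one in which the basis must be a subset of $\Sigma$.

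Short representations of conditional independence have been studied in (Studený, 1998; de Waal and van der Gaag, 2005), but we know of no earlier hardness result for the present problem. Its analogue for functional dependencies is solvable in polynomial time (Maier, 1980; Guigues and Duquenne, 1986). For the number of clauses of a pure Horn formula, Hammer and Kogan (1993) obtained the factor $n-1$, Boros, Čepek, and Makino (2026) obtained $(\frac14+\varepsilon)n$, and Boros and Gruber (2014) proved hardness within $2^{\log^{1-o(1)}n}$. For normal distributions, pairwise independencies determine all others. Minimization is then the problem of covering a graph by bicliques, which is NP-hard within $n^{1-\varepsilon}$ (Chalermsook *et al.*, 2014). That correspondence rests on the composition axiom, which fails for general distributions.

Our reduction borrows three ideas from work on cliques and colorings: comparing local views of a proof (Feige *et al.*, 1996), masking the proof so that its views are evenly distributed (Feige and Kilian, 1998), and amplifying a gap with dispersers (Zuckerman, 2007).

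## 2. CHARACTERIZATION OF BASES

Variables are drawn from a set $\mathbf U$ of size $n$. The *span* of $(X,Y)$ is $XY$. A statement is *trivial* if one of its sides is empty, and we assume that $\Sigma$ contains a nontrivial statement. We write $[t]=\{1,\dots,t\}$ and $\log=\log_2$.

DEFINITION. The statement $(X,Y)$ *cuts* a set $S$ if $S\subseteq XY$ and $S$ meets both $X$ and $Y$. A nonempty set is *connected in* $\Sigma$ if no member of $\Sigma$ cuts it, and *disconnected* otherwise. Connectedness refers to $\Sigma$ unless another set of statements is named.

The description of independence through connected sets is due to Matúš (1994); see also (Ponce-Carrión and Sullivant, 2024). The next lemma restates arguments of Geiger *et al.* (1991) in this language.

LEMMA 1. *A statement $\sigma$ with nonempty span $S$ belongs to $\mathbf{cl}(\Sigma)$ iff it cuts no connected set. In that case it follows from at most $|S|-1$ members of $\Sigma$.*

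*Proof.* Let $C$ be connected, with $|C|\ge2$. Take independent fair bits, conditioned on the sum over $C$ being even. This distribution satisfies exactly the statements that do not cut $C$. It therefore satisfies $\Sigma$, and so no member of $\mathbf{cl}(\Sigma)$ cuts $C$.

Conversely, suppose that $\sigma=(X,Y)$ cuts no connected set. We use induction on $|S|$. A trivial statement needs no premises. A nontrivial $\sigma$ cuts $S$, so $S$ is disconnected and some $\tau\in\Sigma$ cuts it into nonempty parts $S_1,S_2$. The statement $(X\cap S_i,Y\cap S_i)$ cuts no connected set, and hence follows from at most $|S_i|-1$ members of $\Sigma$. These two statements and $\tau$ make the four sets $X\cap S_i$, $Y\cap S_i$ mutually independent. This gives $\sigma$ from at most $|S|-1$ premises. ∎

Thus two sets of statements have the same closure iff they have the same connected sets. Equivalently,

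$$\Gamma\text{ is a basis of }\Sigma\iff\Gamma\subseteq\mathbf{cl}(\Sigma)\text{ and every disconnected set is cut by a member of }\Gamma.\tag2$$

A basis is *irredundant* if no proper subset of it is a basis. The membership algorithm reduces any basis to an irredundant one in polynomial time. The following bound parallels that of Hammer and Kogan (1993).

PROPOSITION 2. *An irredundant basis $\Delta$ has at most $(n-1)\operatorname{opt}(\Sigma)$ members.*

*Proof.* By Lemma 1, each member of a minimum basis follows from at most $n-1$ members of $\Delta$. The members of $\Delta$ so used form a basis, and hence are all of $\Delta$. ∎

*Remark.* The procedure proposed by Geiger *et al.* scans the statements from largest span to smallest, keeping each one that does not follow from those already kept. Its output can be exponentially larger than the minimum. Take disjoint sets $A,B$ of size $2j$ and a further variable $v$. Let $\Sigma$ consist of

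$$(vA,B),\qquad (v,A'B)\ \text{ for all }A'\subset A\text{ with }|A'|=j,\qquad (v,A),$$

listed here by decreasing span. The first and last statements form a basis, by mixing and decomposition. However, the set $vA'$ is cut only by $(v,A'B)$ and by the last statement. By Lemma 1, the procedure keeps all $\binom{2j}{j}$ middle statements.

## 3. THE LOWER BOUNDS

Statements $(X_1,Y_1),\dots,(X_k,Y_k)$ with disjoint spans can be merged into $(X_1\cdots X_k,\,Y_1\cdots Y_k)$ when their spans are known to be mutually independent. We construct a set $\Sigma$ in which a satisfying assignment of a formula lets us merge statements $k$ at a time. In the other direction, even a much smaller merger will reveal an almost satisfying assignment.

We call the Boolean variables of a formula *letters*, to distinguish them from random variables. We start from the PCP theorem of quasi-linear length, combined with the standard reduction to bounded occurrence.

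THEOREM 3 (Dinur, 2007; Ben-Sasson and Sudan, 2008; Papadimitriou and Yannakakis, 1991). *There are a rational $0<\gamma<1$, positive integers $d,c_0$, and a polynomial-time map with the following properties. For large $s$, it takes a 3-CNF formula $\psi$ with $s$ clauses to a 3-CNF formula $\varphi$ with $m$ clauses, where $s\le m\le s(\log s)^{c_0}$ and each letter occurs in at most $d$ clauses. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\gamma m$ clauses of $\varphi$.*

The condition $m\ge s$ is arranged by taking disjoint copies. Fix such a formula $\varphi$, and put $\theta=\gamma/(25(d+1))$.

DEFINITION. Let $f_1,\dots,f_k$ be maps from $[t]$ to $[r]$. The elements of $[t]\times[r]$ are *cells*, and the index $i$ *visits* the cells $\langle i,p\rangle=(p,f_i(p))$, $p\in[t]$. The maps form a $(k,t,r,g)$-*disperser* if any $g$ distinct indices together leave at most $\theta tr$ cells unvisited. The disperser *fits* $\varphi$ if $r$ is even and $6m\le tr\le24m$.

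Suppose that a fitting disperser is given. Since $\varphi$ has at most $3m$ letters, we may add unused letters until there are exactly $tr/2$. Partition the cells into pairs, the two cells of each pair having the same first coordinate. Assign one pair to each letter, and call these cells its *shares*. A *table* is a map from cells to $\{0,1\}$. It *encodes* the assignment in which each letter is the sum modulo 2 of the values at its shares.

Separately, place the $m$ clauses in distinct cells. The index $i$ *tests* the clauses placed in the cells that it visits. Let $W_i$ consist of both shares of every letter in these clauses, so that $|W_i|\le6t$. A *label* for $i$ is a map $\lambda:W_i\to\{0,1\}$ whose encoded values satisfy all the clauses tested by $i$.

We now define the random variables. Put $w=6t+\lceil\log k\rceil$. There are $k$ disjoint *blocks*

$$V_i=\{v_i\}\cup\{u_{i,p,\beta}:p\in[w],\ \beta\in\{0,1\}\},\qquad i\in[k].$$

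For a string $y\in\{0,1\}^w$, put

$$L_i(y)=\{u_{i,p,y(p)}:p\in[w]\},\qquad D_i(y)=\{v_i\}\cup L_i(y).$$

The first $t$ bits of $y$ propose values for the cells visited by $i$. The other bits serve only to multiply the number of these sets.

A label $\lambda$ for $i$ *forbids* the variable $u_{j,p,\beta}$ if

$$p\le t,\qquad \langle j,p\rangle\in W_i,\qquad \lambda(\langle j,p\rangle)\ne\beta.$$

Let $Y_{i,\lambda}$ be the set of variables in $V_{i+1}\cup\dots\cup V_k$ that $\lambda$ does not forbid. The set $\Sigma$ consists of the *local* statements

$$(v_i,\ L_i(y)),\qquad i\in[k],\ y\in\{0,1\}^w,$$

and the *linking* statements

$$(V_i,\ Y_{i,\lambda}),\qquad i<k,\ \lambda\text{ a label for }i.$$

There are at most $k2^{6t}\le2^w$ linking statements. Hence

$$n=k(2w+1),\qquad |\Sigma|\le(k+1)2^w.\tag3$$

Both quantities are $2^{O(w)}$, and $\Sigma$ can be written down in time $2^{O(w)}m^{O(1)}$.

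LEMMA 4. *If $\varphi$ is satisfiable, then $\operatorname{opt}(\Sigma)\le3\cdot2^w$.*

*Proof.* Fix a satisfying assignment, and choose a table $\alpha$ uniformly among those encoding it. The *view* of $i$ in $\alpha$ is the string $(\alpha(\langle i,p\rangle))_{p\in[t]}$. These $t$ cells have different first coordinates, so they are shares of different letters. The view is therefore uniform on $\{0,1\}^t$.

Choose $2^{w+1}$ such tables independently, and put $Q=2^{w-t}$. For fixed $i\in[k]$ and $z\in\{0,1\}^t$, the number of tables in which $i$ has view $z$ has mean $2Q$ and variance at most $2Q$. By Chebyshev's inequality, it is less than $Q$ with probability at most $2/Q$. Since $Q\ge k2^{5t}>2k2^t$, the union bound gives tables $\alpha^h$, $h\in[2^{w+1}]$, among which every index has every view at least $Q$ times.

Each view has exactly $Q$ extensions to a string of length $w$. We can thus extend the view of $i$ in $\alpha^h$ to a string $y_i^h$ so that, for each $i$, every member of $\{0,1\}^w$ occurs among the $y_i^h$. Define

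$$\tau_h=\bigl(v_1\cdots v_k,\ \ L_1(y_1^h)\cdots L_k(y_k^h)\bigr).$$

We claim that $\tau_h\in\mathbf{cl}(\Sigma)$. For $i<k$, the restriction of $\alpha^h$ to $W_i$ is a label for $i$, and it forbids no member of any $D_j(y_j^h)$. Its linking statement therefore implies

$$\bigl(D_i(y_i^h),\ \ D_{i+1}(y_{i+1}^h)\cdots D_k(y_k^h)\bigr).$$

So the $k$ sets $D_i(y_i^h)$ are mutually independent in every distribution satisfying $\Sigma$. The local statements split each of them into the independent parts $v_i$ and $L_i(y_i^h)$, which proves the claim.

Conversely, every local statement follows from some $\tau_h$ by symmetry and decomposition. The statements $\tau_h$ and the linking statements thus form a basis of size at most $2^{w+1}+2^w$. ∎

LEMMA 5. *If every assignment falsifies at least $\gamma m$ clauses of $\varphi$, then $\operatorname{opt}(\Sigma)>k2^w/(2g)$.*

*Proof.* All $k2^w$ sets $D_i(y)$ are disconnected. By (2), it suffices to show that any $\tau\in\mathbf{cl}(\Sigma)$ cuts fewer than $2g$ of them. Note that a union of sets cut by $\tau$ is again cut by $\tau$, and so is disconnected by Lemma 1.

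For $y\ne y'$, the set $D_i(y)\cup D_i(y')$ is connected. Indeed, it lies in the span of no local statement, and no linking statement cuts a subset of a single block. Hence $\tau$ cuts at most one set $D_i(y)$ in each block.

Suppose that $\tau$ cuts sets $D_i(y_i)$ for $2g$ different indices $i$. Let $I$ consist of the $g$ smallest of these indices, and $J$ of the $g$ largest. For $i\in I$, the set

$$S_i=D_i(y_i)\cup\bigcup_{j\in J}D_j(y_j)$$

is disconnected. It meets more than one block, so it is cut by a linking statement $(V_h,Y_{h,\lambda})$. As $S_i$ meets $V_h$, we have $h\ge i$. As $S_i$ lies in the span, we have $h\le i$. Thus $\lambda$ is a label for $i$, which we denote by $\lambda_i$. It forbids no member of $D_j(y_j)$ for $j\in J$. In other words,

$$\lambda_i(\langle j,p\rangle)=y_j(p)\qquad\text{whenever }i\in I,\ j\in J,\ p\in[t],\ \langle j,p\rangle\in W_i.\tag4$$

Define a table $\alpha$ as follows. If a cell is visited by $J$, write it as $\langle j,p\rangle$ with $j\in J$ least, and give it the value $y_j(p)$. Give all other cells the value 0. By (4), each $\lambda_i$ agrees with $\alpha$ on the cells of $W_i$ visited by $J$. Consequently, the assignment encoded by $\alpha$ satisfies every clause meeting two conditions:

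(i) the clause is tested by some index in $I$;

(ii) all shares of its letters are visited by $J$.

At most $\theta tr$ clauses fail (i). At most $\theta tr$ cells are not visited by $J$, and each is a share of a letter occurring in at most $d$ clauses. So at most $d\theta tr$ clauses fail (ii). The assignment falsifies at most

$$(d+1)\theta tr\le24(d+1)\theta m<\gamma m$$

clauses, a contradiction. ∎

By Lemmas 4 and 5, approximating $\operatorname{opt}(\Sigma)$ within the factor

$$k/(6g)\tag5$$

decides whether $\psi$ is satisfiable: the size returned is at most $k2^w/(2g)$ exactly when it is. This argument uses only the size of the output, so the bounds below also apply to algorithms that merely estimate $\operatorname{opt}(\Sigma)$. It remains to supply the dispersers.

THEOREM 6 (Zuckerman, 2007). *Fix $0<\delta,\theta<1$. For large $\ell$, there are maps $E:\{0,1\}^\ell\times[t]\to\{0,1\}^{\ell'}$, computable in polynomial time, with $t=O(\ell)$, $\ell'\ge\delta\ell/2$, and the following property. If $x$ is uniform on a set of at least $2^{\delta\ell}$ strings, and $p$ is independent and uniform on $[t]$, then $(p,E(x,p))$ is within total variation distance $\theta$ of uniform.*

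THEOREM 7 (NP-hardness). *For every $0<\varepsilon<1$, it is NP-hard to approximate $\operatorname{opt}(\Sigma)$ within the factor $n^{1-\varepsilon}$.*

*Proof.* Apply Theorem 6 with a rational $0<\delta\le\varepsilon/2$ and $\ell=\lceil(2/\delta)\log(12m)\rceil$. Then $t=O(\log m)$ and $2^{\ell'}\ge12m$. For large $m$, we can discard output bits so that the output set has an even size $r$ with $6m\le tr<12m$. Discarding bits does not increase the distance from uniform.

Put $k=2^\ell$ and $g=\lceil k^\delta\rceil$, and consider the $k$ maps $E(x,\cdot)$. If $x$ is uniform on $g$ indices, the cells that these indices leave unvisited have probability zero under $(p,E(x,p))$. They thus form at most a fraction $\theta$ of all cells, and we have a fitting $(k,t,r,g)$-disperser.

Since $w=O(\log m)$, the reduction takes polynomial time. By (3), $n=O(k\log k)$. The factor (5) is $\Omega(k^{1-\delta})$, which exceeds $n^{1-\varepsilon}$ for large $m$. ∎

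With more construction time we can afford a much smaller $g$. The next lemma is a routine use of the method of conditional expectations.

LEMMA 8. *Let $t_0,b\ge1$ and $r\ge2$ be integers, and suppose that $k=\lfloor e^{\theta t_0/2}\rfloor\ge2$. A $(k,bt_0,r,g)$-disperser with $g=O(r)$ can be constructed in time $b^{O(1)}2^{O(rt_0)}$. The implied constants depend only on $\theta$.*

*Proof.* First let $b=1$. Call a set $B$ of cells *large* if $|B|>\theta t_0r$. A uniformly random map from $[t_0]$ to $[r]$ avoids a given large set with probability at most

$$e^{-|B|/r}\le e^{-\theta t_0}\le k^{-2}.$$

Choose the maps one at a time. Let $N(B)$ count the maps chosen so far that avoid $B$, and put $\Phi=\sum_{B\text{ large}}k^{N(B)}$. Initially $\Phi\le2^{rt_0}$. After adding a random map, the expected value of $\Phi$ is at most $1+1/k$ times its previous value. Exhaustive search finds a map that does at least this well.

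After $k$ steps, $\Phi\le e\,2^{rt_0}$. Hence $N(B)\le(rt_0+2)/\log k=O(r)$ for every large $B$. Take $g$ to be the least integer exceeding this bound. No $g$ maps then leave a large set unvisited.

For general $b$, extend each map to $[bt_0]$ with period $t_0$. This leaves every fraction of unvisited cells unchanged. ∎

ETH asserts that, for some $\eta>0$, satisfiability of 3-CNF formulas with $\nu$ letters cannot be decided in time $O(2^{\eta\nu})$. By the sparsification lemma (Impagliazzo *et al.*, 2001), it also excludes time $2^{o(s)}$ for formulas with $s$ clauses.

THEOREM 9 (Lower bounds under ETH). *There is a constant $c$ such that, assuming ETH:*

(a) *No polynomial-time algorithm achieves the factor*

$$\frac{n}{\log n\,(\log\log n)^c}.$$

(b) *For each fixed $0<a<1$, no algorithm achieves the factor $n^{1-a}$ in time*

$$(n|\Sigma|)^{O(n^a/(\log n)^c)}.$$

*Proof.* Put $c=3c_0+5$ and $b=2\lceil(\log s)^{c_0+1}\rceil$, so that $m/b=o(s)$. For a fitting disperser from Lemma 8, we have $t=bt_0$, $w=\Theta(t)$, $n=\Theta(kt)$, and $tr=\Theta(m)$. The factor (5) is therefore

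$$\Omega(k/r)=\Omega(n/m).\tag6$$

(a) Take $r=b$ and $t_0=\lceil6m/b^2\rceil$. The disperser fits for large $s$. Both $rt_0$ and $w$ are $O(m/b)=o(s)$. We can thus construct $\Sigma$, and run any polynomial algorithm on it, in time $2^{o(s)}$.

Moreover, $\log n=\Theta(t_0)=\Theta(m/b^2)$ and $\log\log n=\Theta(\log s)$. Hence

$$m=O\bigl(\log n\,(\log\log n)^{2c_0+2}\bigr).$$

The factor in (a) is therefore $o(n/m)$. By (6), achieving it in polynomial time would decide $\psi$ in time $2^{o(s)}$.

(b) Take an integer $t_0=(2/(a\theta))\ln m+O(1)$, so that $k=\Theta(m^{1/a})$. Let $r$ be the least even integer with $rbt_0\ge6m$. The disperser again fits for large $s$. We have $rt_0=O(m/b)$ and $w=O(b\log m)$, so the construction takes time $2^{o(s)}$.

Now $n=\Theta(m^{1/a}b\log m)$, which gives $n^{1-a}=o(n/m)$. By (6), an algorithm achieving this factor decides $\psi$. Also $n^a=O(mb\log m)$, $\log(n|\Sigma|)=O(b\log m)$, and $\log n=\Theta(\log s)$. The logarithm of the running time in (b) is thus

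$$O\bigl(mb^2(\log s)^{2-c}\bigr)=O\bigl(s(\log s)^{3c_0+4-c}\bigr)=O(s/\log s),$$

again contradicting ETH.

The reduction need not know $a$ exactly. It can try all the $O(\log m)$ candidate values of $t_0$, stop each trial after $2^{s/\sqrt{\log s}}$ steps, and accept if some trial returns a size of at most $k2^w/(2g)$. Lemma 5 excludes a false acceptance. ∎

## 4. THE MINIMIZATION ALGORITHM

We now show that Theorem 9 is nearly tight. The algorithm first extracts a list of requirements that every basis must meet, and then meets them in groups.

The union of two intersecting connected sets is connected, since a member of $\Sigma$ whose span contains both must have both on the same side. For $v\in T$, there is therefore a largest connected subset $K(v,T)$ of $T$ containing $v$. These sets, the *components* of $T$, partition $T$, and $K(v,T)$ grows with $T$.

To compute $K(v,T)$, start with $T$. As long as some member of $\Sigma$ cuts the current set, keep only the part containing $v$. The current set always contains $K(v,T)$, and it is connected at the end.

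Lemma 1 gives two further facts. If a member of $\mathbf{cl}(\Sigma)$ has span $T$, then each component of $T$ lies on one of its sides. Conversely, $(X,T\setminus X)\in\mathbf{cl}(\Sigma)$ whenever $X$ is a union of components of $T$.

DEFINITION. A *requirement* is a pair $(v,P)$, where $P$ is disconnected and $v\in P$. Its *statement* is $(K(v,P),\,P\setminus K(v,P))$. A set $T$ *serves* $(v,P)$ if $P\subseteq T$ and $K(v,T)=K(v,P)$. A family $F$ of requirements is *compatible* if all its members are served by $T_F=\bigcup_{(v,P)\in F}P$.

The procedure *Tighten* below adapts the left saturation used to compute canonical implicational bases (Guigues and Duquenne, 1986; see Boros *et al.*, 2026, Section 3). The integer $q\ge1$ is a parameter.

ALGORITHM MINIMIZE.

**Procedure** Tighten$(v,T)$:

1. Set $C:=K(v,T)$ and $P:=T$.
2. While some member of $\Sigma$ has a span $T'\supseteq P$ with $K(v,T')\ne C$ and $P\not\subseteq K(v,T')$, set $P:=P\cap K(v,T')$.
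3. If $P\ne C$, add $(v,P)$ to $R$.

**Begin** {Minimize}

1. Set $R:=\varnothing$. Call Tighten$(v,T)$ for every span $T$ of a member of $\Sigma$ and every $v\in T$.
2. Delete requirements from $R$, one at a time, as long as the statements of those remaining form a basis.
3. While $R\neq\varnothing$:
   - Find a largest compatible $F\subseteq R$ with $|F|\le q$, and remove it from $R$.
   - Give the distinct components $K(v,T_F)$, $(v,P)\in F$, distinct numbers in $[q]$. Each of their variables receives the number of its component. The other variables of $T_F$ receive 0.
   - For each of the $\lceil\log(q+1)\rceil$ binary digits, output the statement that divides $T_F$ according to that digit.

**End.**

We first analyze Step 1, and then bound the size of the output.

LEMMA 10. *After Step 1 of Minimize:*

(a) *If $(v,P)\in R$ and $\tau\in\mathbf{cl}(\Sigma)$ cuts $P$, then the span of $\tau$ serves $(v,P)$.*

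(b) *The statements of the requirements in $R$ form a basis $\Delta$.*

*Proof.* During Tighten$(v,T)$ we always have $C\subseteq P\subseteq T$, because $C\subseteq P\subseteq T'$ implies $C\subseteq K(v,T')$. Hence $K(v,P)=C$, and each pair added to $R$ is a requirement.

(a) Let $K\supseteq C$ be the component of $v$ in the span of $\tau$. It lies on one side of $\tau$, so $P\not\subseteq K$. By maximality of $K$, the set $K\cup P$ is disconnected. Let $T'$ be the span of a member of $\Sigma$ that cuts it.

The component $K(v,T')$ contains $K$ and lies on one side of that member. Hence it does not contain $P$. Since the loop in Tighten has stopped, $K(v,T')=C$. It follows that $K=C$.

(b) Each member of $\Delta$ separates a component from the rest of its span, so $\Delta\subseteq\mathbf{cl}(\Sigma)$. Let $S$ be connected in $\Delta$, and fix $v\in S$. We claim that $S\subseteq K(v,T)$ whenever $T\supseteq S$ is the span of a member of $\Sigma$. The claim shows that no member of $\Sigma$ cuts $S$, and then (2) completes the proof.

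We use downward induction on $|K(v,T)|$ and follow the call Tighten$(v,T)$. Initially $S\subseteq P$. Each pass through the loop uses a span $T'\supseteq P\supseteq S$ with $K(v,T')\supsetneq C$. By induction, $S\subseteq K(v,T')$, so the inclusion $S\subseteq P$ persists.

If the final $P$ equals $C$, the claim holds. Otherwise $(C,P\setminus C)$ belongs to $\Delta$ and so does not cut $S$. As $v\in S\cap C$, we again get $S\subseteq C$. ∎

THEOREM 11. *Algorithm Minimize runs in time $(n|\Sigma|)^{O(q)}$ and returns a basis of size at most*

$$\Bigl(\frac nq+\ln q+2\Bigr)\,\lceil\log(q+1)\rceil\,\operatorname{opt}(\Sigma).$$

*Proof.* The set $P$ shrinks in each pass of Tighten, so Step 1 takes polynomial time. So does Step 2, by the membership algorithm. Since $|R|\le n|\Sigma|$, exhaustive search in Step 3 takes the stated time.

The sides of every output statement are unions of components of $T_F$, so the statement belongs to $\mathbf{cl}(\Sigma)$. Conversely, every disconnected set $S$ is cut by the statement of some requirement that survives Step 2. In the round that removes this requirement, $S$ lies in $T_F$ and contains two variables with different numbers. Some output statement therefore cuts $S$. By (2), the output is a basis.

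Let $\mu=\operatorname{opt}(\Sigma)$. By Proposition 2, at most $n\mu$ requirements survive Step 2. By (2) and Lemma 10(a), each is served by the span of a member of a fixed minimum basis. We may thus divide them into at most $\mu$ classes, each served by a single set $T$. Every subfamily $F$ of a class is compatible, since $P\subseteq T_F\subseteq T$ gives

$$K(v,P)\subseteq K(v,T_F)\subseteq K(v,T)=K(v,P).$$

So a round that starts with $N$ requirements removes at least $\min(q,\lceil N/\mu\rceil)$ of them. At most $n\mu/q$ rounds start with $N\ge q\mu$. Each later round multiplies $N$ by at most $1-1/\mu$, and after $\lceil\mu\ln q\rceil$ of them at most $\mu$ requirements remain. These take at most $\mu$ further rounds. In all there are at most $\mu(n/q+\ln q+2)$ rounds, each producing $\lceil\log(q+1)\rceil$ statements. ∎

COROLLARY 12. *For each fixed $\varepsilon>0$, the factor $\varepsilon n$ is achievable in polynomial time. For each fixed $0<a<1$, the factor $n^{1-a}$ is achievable in time $(n|\Sigma|)^{O(n^a\log n)}$.*

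*Proof.* For the first assertion, choose a constant $q$ with $\lceil\log(q+1)\rceil\le\varepsilon q/2$. For the second, take $q=\lceil4n^a\log n\rceil$. For large $n$, the factors in Theorem 11 are then at most $\varepsilon n/2+O(1)$ and $n^{1-a}/2+O(\log^2n)$, respectively. ∎

## 5. EXTENSIONS

The lower bounds survive if a basis may use statements of *mutual* independence $(X_1,\dots,X_j)$, each counted once, as in the language of Ponce-Carrión and Sullivant (2024). Such a statement is equivalent to the $j$ statements separating one part from all the others. Say that it cuts $S$ if $S$ lies in its span and meets at least two of its parts. Then (2) remains valid, and a union of sets cut by one statement is still cut by it. Lemma 5 uses nothing else about the members of the basis, and the basis in Lemma 4 remains available. Hence Theorems 7 and 9 hold unchanged.

All the results also apply to independence in database relations (Kontinen *et al.*, 2013). There $(X,Y)$, for disjoint $X$ and $Y$, says that the projection of a relation on $XY$ is the product of its projections on $X$ and on $Y$. The proof of Lemma 1 goes through with the support of the parity distribution in place of the distribution, so the closure is the same.

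One may instead require the basis to be a subset of $\Sigma$. Finding a smallest such basis is also NP-hard. Let $X_1,\dots,X_j\subseteq\mathbf U$ separate every pair of variables, and let $\Sigma$ consist of the statements $(X_i,\mathbf U\setminus X_i)$. The connected sets are the singletons. By (2), a subfamily is a basis iff it still separates every pair, and minimizing it is the Minimum Test Set problem (Garey and Johnson, 1979). We do not claim almost linear hardness of approximation for this variant.

A gap of $(\log n)^{1+o(1)}$ remains between Theorem 9(a) and Corollary 12. We leave open whether a single polynomial algorithm achieves a factor $o(n)$.
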